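# Repeated Extension of the Nested Nyström Method

Claude

*Autonomous unpublished manuscript*

## Abstract

A Nyström approximation can choose its own next samples. In the Nested Nyström Method (NNM) of Lim et al., an extension step draws columns by the leverage scores of the current rank-$k$ approximation, appends them without rescaling, and compresses the sample to $\ell$ dimensions. We ask what happens when this step is repeated. For $k=\ell=1$, the iterates converge almost surely to a critical point of the *fourth* moment of the data, which for almost every data set is not a principal direction. For bounded kernels and exact compression, we then determine how much accuracy the feedback can destroy. When $\ell\ge k^4$, the worst-case loss of an approximate eigenvalue within $t$ rounds is $\Theta(\min\{tk/\ell,\ (k/\ell)^{1/3}\})$. The upper bound needs no eigengap or incoherence and holds for all rounds at once. The lower bound holds for a run that starts from an almost exact answer.

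## 1 Introduction

Kernel PCA (KPCA) on large data sets usually relies on a small sample of the columns of the kernel matrix. Uniform sampling gives additive guarantees for bounded kernels [17, 3], and leverage score sampling gives relative ones [6]. The double Nyström method [13] and NNM [12] reduce the cost further by compressing the sample to its leading $\ell$ principal directions. Lim et al. [12] also propose an *extension* of NNM, in which the current output supplies approximate leverage scores for a further batch of samples. They prove that an upper bound on the error decreases with each added layer. That bound improves because the eigenvalues of the unnormalized sample Gram matrix grow, so it does not say how the error itself moves.

Existing analyses do not cover the resulting feedback loop. Recursive leverage score methods [4, 16] maintain overestimates of the true scores and rescale the sampled columns. Rescaling is irrelevant if the whole sample span is kept, but it matters once the sample is compressed. Unweighted leverage sampling has been analyzed for one round of least squares [14], and has been reported to help in refining principal components [7]. Bounds for the noisy power method [8, 2] allow many rounds, but need noise that is small relative to an eigengap or to an inverse power of the dimension.

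We ask what repeated extension computes, and whether its errors accumulate. At width one it solves a problem different from KPCA (Thm 1). At larger widths the errors of successive rounds can add up linearly, but the total is always $O((k/\ell)^{1/3})$, and this order is attained (Thm 2, Thm 3). Keeping the loss below a small $\epsilon$ therefore takes width $\Theta(k/\epsilon)$ for one round and $\Theta(k/\epsilon^3)$ for arbitrarily many. To our knowledge, neither the limit nor these bounds were known.

Section 2 fixes the notation, Section 3 defines the loop, and Section 4 states the results. All proofs are in the Appendix.

## 2 Rank-$k$ Nyström Approximation in a Compressed Subspace

Let $K=Y^\top Y$ with $Y=[y_1,\dots,y_n]\in\mathbb R^{d\times n}$. We assume $K_{ii}=\|y_i\|^2\le1$, as for the RBF kernel. Tbl 1 lists the notation.

**Table 1: Notation**

| Notation | Description |
|---|---|
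| $X=Y/\sqrt n$, $A=XX^\top$ | normalized data and second moment matrix |
| $\lambda_1\ge\lambda_2\ge\cdots$ | eigenvalues of $A$, with sum at most 1 |
| $S_j$ | $d\times s_j$ sample matrix after round $j$ |
| $W_j$, $P_j$ | compressed subspace of dimension $\ell\ge k$, and its projector |
| $\tilde\lambda_{i,j}$ | squared $i$-th singular value of $P_jX$ |
| $\tilde U_j$, $\tilde V_j$ | leading $k$ left and right singular vectors of $P_jX$ |

The final layer of NNM is the orthogonal Nyström method (ONM). Given $W_j$, it returns $\tilde V_j$ and, implicitly, $\tilde U_j$ [13, 12]. Its reconstruction error is
$$\tfrac1n\|Y-\tilde U_j\tilde U_j^\top Y\|_F^2=\operatorname{tr}A-\sum_{i\le k}\tilde\lambda_{i,j}.$$
Since $\tilde\lambda_{i,j}\le\lambda_i$, we measure deterioration by the *loss* $\tilde\lambda_{i,0}-\tilde\lambda_{i,t}$.

## 3 Repeated Extension of NNM

**Algorithm 1: Repeated extension**

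*Require:* a sample $S_0$, an $\ell$-dimensional $W_0\subseteq\operatorname{range}(S_0)$, and sizes $s_{j+1}\ge2s_j$.

For $j=0,1,2,\dots$:

1. **Final layer:** run ONM in $W_j$ to obtain $\tilde V_j$.
2. **Sampling:** draw $s_{j+1}-s_j$ independent indices with probabilities $p_i=\|\text{row }i\text{ of }\tilde V_j\|^2/k$. Append these columns of $Y$ to $S_j$ to obtain $S_{j+1}$.
3. **Compression:** compute $W_{j+1}$ from $S_{j+1}$.

**Sampling part:** Repeated indices are kept. This models the regime $s_j\ll n$, in which sampling does not deplete the data.

**Compression part:** We consider two rules.

- *One-step compression* sets $W_{j+1}=S_{j+1}S_{j+1}^\top W_j$. This is the sublayer of Algorithm 2 in [12] when all layers have width $\ell$. Indeed, ONM on the sample returns vectors spanning $S_{j+1}^\top W_j$, and compression multiplies them by $S_{j+1}$.
- *Exact compression* takes the span of $\ell$ leading left singular vectors of $S_{j+1}$, with ties broken arbitrarily. This is the subspace that the sublayers approximate, and it is the rule in Proposition 3 of [12].

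Under both rules $W_j\subseteq\operatorname{range}(S_j)$ has dimension $\ell$, so $\tilde\lambda_{i,j}>0$ for $i\le k$.

**Why both rules are needed:** Under one-step compression, width alone gives no guarantee. Suppose $\ell-1$ very short data points lie in $W_0$ and are orthogonal to each other and to all other points. They stay in every $W_j$, and the run is that of width one on the remaining data. We therefore study the effect of width under exact compression.

## 4 Error Analysis of Repeated Extension

### 4.1 The Limit at Width One

Let $k=\ell=1$ and let the unit vector $u_j$ span $W_j$. For one-step compression, take $u_{j+1}$ to be a positive multiple of $S_{j+1}S_{j+1}^\top u_j$.

**Theorem 1** *Let $\Phi(u)=\sum_i\langle u,y_i\rangle^4$ on the unit sphere.*

*(a) Under one-step compression, $u_j$ converges almost surely to a critical point of $\Phi$. Under exact compression, almost surely every limit point of $u_j$ is a critical point of $\Phi$.*

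*(b) Let $d,n\ge2$. For Lebesgue-almost every $Y$, every initial state and either rule, $\limsup_j\tilde\lambda_{1,j}<\lambda_1$ almost surely.*

Thus the loop shares its objective with the higher-order power method for tensors [11]. The proof uses a potential in the spirit of fictitious play with identical interests [15].

### 4.2 Upper Bound on the Accumulated Loss

From now on compression is exact, and $\varepsilon=4\sqrt{k/\ell}$. Although the sample is biased, it nearly contains the next step of subspace iteration. We show this with a truncated version of the column sampling estimator of [5].

**Lemma 1** *With probability at least $1-4\ell/s_0$,*
$$\|(I-P_{j+1})X\tilde V_j\|_F\le\varepsilon\quad\text{for all }j\ge0.\tag{1}$$

Next, every gap of length $\varepsilon$ between singular values is a barrier that the run never crosses downward. This rests on the quadratic inequality behind the Temple–Kato bounds [10].

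**Lemma 2** *Assume Eqn (1), and let $i\le k$.*

*(a) We have $\tilde\lambda_{i,j+1}\ge\tilde\lambda_{i,j}-\varepsilon^2$.*

*(b) Suppose $\alpha>0$ and $X$ has no singular value in $(\alpha,\alpha+\varepsilon)$. Then $\tilde\lambda_{i,j}\ge\alpha(\alpha+\varepsilon)$ implies $\tilde\lambda_{i,j+1}\ge\alpha(\alpha+\varepsilon)$.*

A long descent therefore needs many singular values, and the trace limits their number.

**Theorem 2** *For every $K$ and every initial state, with probability at least $1-4\ell/s_0$, simultaneously for all $i\le k$ and $t\ge0$,*
$$\tilde\lambda_{i,0}-\tilde\lambda_{i,t}\le\min\left\{\frac{16\,tk}{\ell},\ 9\Big(\frac k\ell\Big)^{1/3}\right\}.$$

### 4.3 Tightness of the Upper Bound

Thm 2 treats the error in Eqn (1) as if an adversary chose it anew in each round. In Alg 1 the data are fixed in advance, yet the feedback can do as much harm as that adversary. To descend in $N^2$ small steps with only $O(N)$ large eigenvalues, we use principal submatrices of the following matrix. Implicit constants are absolute.

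**Lemma 3** *For large $N$ there is a symmetric matrix $H$ of order $p\le2N$ with the following properties.*

*(a) Its diagonal entries lie in $[N/4,N+34]$, its off-diagonal part has norm at most $34$, and $\Lambda=\lambda_{\max}(H)\ge N$.*

*(b) For each $\vartheta\in[N/2,\Lambda]$, some principal submatrix $H_T$ has largest eigenvalue $\vartheta+O(N^{-5/4})$, with a unit eigenvector whose squared entries are all $\Omega(N^{-3/2})$. For $\vartheta=\Lambda$ this vector can be taken to be a leading eigenvector of $H$.*

**Theorem 3** *There are constants $c>0$ and $\ell_0$ such that, for all $\ell\ge\max\{\ell_0,k^4\}$, there are a PSD matrix $K$ with $K_{ii}\le1$ and an integer $m$ with the following property. Let $S_0$ be a uniform sample of size $s_0\ge m$, let $W_0$ be its exact compression, and let $s_{j+1}\ge ms_j$. Then, with probability at least $0.9$,*
$$\tilde\lambda_{k,0}-\tilde\lambda_{k,t}\ge c\,\frac{tk}{\ell}\qquad\text{for all }1\le t\le(\ell/k)^{2/3}.$$

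Together, Thm 2 and Thm 3 show that the worst-case loss within $t$ rounds is $\Theta(\min\{tk/\ell,(k/\ell)^{1/3}\})$. The condition $\ell\ge k^4$ is natural, since otherwise $(k/\ell)^{1/3}>1/k\ge\lambda_k$.

The accumulation is caused by the feedback. The standard device of a defensive mixture [9] removes it.

**Proposition 1** *If $s_0\ge2\ell$ and at least half of every batch is drawn uniformly, then $\mathbb E\sum_{i\le k}(\lambda_i-\tilde\lambda_{i,j})\le9k/\ell$ for every $j\ge1$.*

## 5 Conclusion

Repeating the extension step of NNM does not refine KPCA in general. At width one it finds critical points of the fourth moment. With exact compression at width $\ell$, its worst-case loss grows linearly and then saturates at order $(k/\ell)^{1/3}$.

The instance in Thm 3 is finely tuned and uses rapidly growing samples, so it says nothing about typical data. We leave open the sharp rate when the sample exactly doubles, and the convergence of the loop for $\ell\ge2$.

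## A Proof of Thm 1

We use the following case of [1, Theorem 2.9]. Let $\Psi$ be a polynomial on the product $\mathcal M$ of a sphere and a Euclidean space. Suppose a bounded sequence $x_j\in\mathcal M$ satisfies, for constants $c,c'>0$,
$$\Psi(x_{j+1})-\Psi(x_j)\ge c\|x_{j+1}-x_j\|^2,\qquad\|\nabla_{\mathcal M}\Psi(x_{j+1})\|\le c'\|x_{j+1}-x_j\|.\tag{2}$$
Then $x_j$ converges to a critical point of $\Psi$ on $\mathcal M$.

**The sample as a running average.** Let $q(u)\in\mathbb R^n$ have entries $\langle u,y_i\rangle^2$, and put $q_j=q(u_j)$. Round $j$ draws $b_j=s_{j+1}-s_j\ge2^j$ indices from $q_j/\|q_j\|_1$. Since $u_j\in\operatorname{range}(Y)$, there are constants with $0<\mu_-\le\|q_j\|_1\le\mu_+$.

Write the count vector of this batch as $c_j(q_j+e_j)$, where $c_j=b_j/\|q_j\|_1$. Given the past, $\mathbb E\|e_j\|^2\le\mu_+^2/b_j$. By Markov's inequality and Borel–Cantelli, almost surely
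$$\|e_j\|\le z_j:=\mu_+2^{-j/4}\quad\text{for all large }j.$$
We consider only such $j$.

Put $Z_0=s_0/\mu_-$ and $Z_{j+1}=Z_j+c_j$, so that $s_j/\mu_+\le Z_j\le s_j/\mu_-$. Let $h_j$ be the count vector of $S_j$ divided by $Z_j$. Then $h_j\ge0$ is bounded, and
$$\Delta_j:=h_{j+1}-h_j=\gamma_j(q_j+e_j-h_j),\qquad\gamma_j=\frac{c_j}{Z_{j+1}}\in\Big[\frac{\mu_-}{2\mu_+},1\Big].\tag{3}$$

**The potential.** Let $B(h)=Y\operatorname{diag}(h)Y^\top$, so that $B(h_j)=S_jS_j^\top/Z_j$. Define
$$F(u,h)=2u^\top B(h)u-\|h\|^2=\Phi(u)-\|q(u)-h\|^2.$$
By Eqn (3),
$$F(u_j,h_{j+1})-F(u_j,h_j)=\Big(\frac2{\gamma_j}-1\Big)\|\Delta_j\|^2-2\langle e_j,\Delta_j\rangle\ge\tfrac12\|\Delta_j\|^2-2z_j^2.\tag{4}$$
Note that $u$ is critical for $\Phi$ exactly when $B(q(u))u$ is parallel to $u$.

**Exact compression.** Here $u_{j+1}$ maximizes $F(\cdot,h_{j+1})$. Since $F$ is bounded along the run, Eqn (4) gives $\Delta_j\to0$. Eqn (3) then gives $q_j-h_j\to0$. Each $u_j$ is an eigenvector of $B(h_j)$, so every limit point $u$ is an eigenvector of $B(q(u))$.

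**One-step compression.** Write $B=B(h_{j+1})$, so that $u_{j+1}=Bu_j/\|Bu_j\|$. By convexity,
$$u_{j+1}^\top Bu_{j+1}-u_j^\top Bu_j\ge2\langle Bu_j,u_{j+1}-u_j\rangle=\|Bu_j\|\,\|u_{j+1}-u_j\|^2.\tag{5}$$
Moreover $\|Bu_j\|\ge\langle q_j,h_{j+1}\rangle\ge\gamma_j\langle q_j,q_j+e_j\rangle$. This is bounded away from zero for large $j$, because $\|q_j\|\ge\mu_-/\sqrt n$.

Take $\Psi(u,h,z)=F(u,h)-11z^2$ and $x_j=(u_j,h_j,z_j)$. Since $11(z_j^2-z_{j+1}^2)\ge3z_j^2$, Eqns (4) and (5) give the first condition in Eqn (2). The three components of the gradient at $x_{j+1}$ are
$$4(I-u_{j+1}u_{j+1}^\top)B(u_{j+1}-u_j),\qquad2(q_{j+1}-q_j)+2(\gamma_j^{-1}-1)\Delta_j-2e_j,\qquad-22z_{j+1}.$$
Each is $O(\|x_{j+1}-x_j\|)$, since $q$ is Lipschitz on the sphere and $z_j=O(z_j-z_{j+1})$. Hence $x_j$ converges to a critical point of $\Psi$. There $h=q(u)$ and $B(h)u$ is parallel to $u$. This proves (a).

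**Part (b).** Let $Y$ have independent Gaussian entries, so that its law has the same null sets as Lebesgue measure. Almost surely its nonzero singular values are distinct, and there are at least two of them.

Suppose a leading left singular vector $u$ is critical for $\Phi$, and let $u'$ be the second one. Then $\sum_i\langle u,y_i\rangle^3\langle u',y_i\rangle=0$. So the corresponding right singular vectors satisfy $\sum_iv_i^3v_i'=0$.

Up to signs, $(v,v')$ is a uniformly random orthonormal pair. Given $v$, the last equation has positive probability only if $(v_i^3)_i$ is parallel to $v$, which is a null event. Thus for almost every $Y$, no limit point of $u_j$ is a leading eigenvector of $A$. Compactness gives (b). ∎

## B Proofs of Lem 1 and Proposition 1

**Lem 1.** Condition on the run before the batch of round $j$ is drawn. Let $b=s_{j+1}-s_j$, let $S_b$ be the batch, and let $v_i^\top$ be the rows of $\tilde V_j$, so that $\|v_i\|^2=kp_i$. Put
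$$\mathcal I=\{i:np_i\ge1/\ell\},\qquad Z=n^{-1/2}\sum_{i\in\mathcal I}y_iv_i^\top.$$
Each omitted index has $\|v_i\|\le\sqrt{k/(n\ell)}$. Hence $\|X\tilde V_j-Z\|_F\le\sqrt{k/\ell}$.

Let $R$ be the $b\times k$ matrix whose row for a drawn index $i$ is $\mathbf 1_{\mathcal I}(i)\,v_i^\top/(b\sqrt n\,p_i)$. Then $\mathbb E\,S_bR=Z$, and
$$\mathbb E\|S_bR-Z\|_F^2\le\frac1b\sum_{i\in\mathcal I}\frac{\|v_i\|^2}{np_i}\le\frac kb.$$
So $\|S_bR-Z\|_F\le\sqrt{k/\ell}$ except with probability $\ell/b$.

The quantity $(b/k)\|R\|_F^2$ is the average of $b$ independent copies of $\mathbf 1_{\mathcal I}(i)/(np_i)$. These lie in $[0,\ell]$ and have mean at most 1, so their variance is at most $\ell$. By Chebyshev's inequality, $\|R\|_F^2\le2k/b$ except with probability $\ell/b$.

Exact compression gives
$$\|(I-P_{j+1})S_b\|_2^2\le\sigma_{\ell+1}(S_{j+1})^2\le s_{j+1}/\ell\le2b/\ell.$$
Therefore $\|(I-P_{j+1})S_bR\|_F\le2\sqrt{k/\ell}$, and the triangle inequality gives Eqn (1) for round $j$. Since $b\ge2^js_0$, the failure probabilities sum to at most $4\ell/s_0$. ∎

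**Proposition 1.** Let $V$ hold $k$ leading right singular vectors of $X$, with rows $v_i^\top$. Let $S_b$ be the uniform part of the last batch of $S_j$, so that $b\ge s_j/4\ge\ell$. Let $R$ have rows $\sqrt n\,v_i^\top/b$. As above,
$$\mathbb E\|S_bR-XV\|_F^2\le k/b,\qquad\mathbb E\|R\|_F^2=k/b,\qquad\|(I-P_j)S_b\|_2^2\le4b/\ell.$$
Minkowski's inequality gives $\mathbb E\|(I-P_j)XV\|_F^2\le9k/\ell$. Finally,
$$\sum_{i\le k}\tilde\lambda_{i,j}\ge\|P_jXV\|_F^2=\sum_{i\le k}\lambda_i-\|(I-P_j)XV\|_F^2.\qquad∎$$

## C Proofs of Lem 2 and Thm 2

**Lem 2.** Let $f$ be a unit vector in the span of the first $i$ columns of $\tilde V_j$. Then $f=X^\top u/\sqrt\theta$ for a unit vector $u$ in the span of the first $i$ columns of $\tilde U_j$, where $\theta=u^\top Au\ge\tilde\lambda_{i,j}$. By Eqn (1),
$$\|P_{j+1}Xf\|^2\ge\|Xf\|^2-\varepsilon^2=u^\top A^2u/\theta-\varepsilon^2.$$
By Courant–Fischer, any lower bound on this that holds for all such $f$ is a lower bound on $\tilde\lambda_{i,j+1}$. Part (a) follows from $u^\top A^2u\ge\theta^2$.

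For (b), put $\beta=\alpha+\varepsilon$. The assumption gives $(A-\alpha^2I)(A-\beta^2I)\succeq0$. So, if $\theta\ge\alpha\beta$,
$$\frac{u^\top A^2u}{\theta}\ge\alpha^2+\beta^2-\frac{\alpha^2\beta^2}{\theta}\ge\alpha^2+\beta^2-\alpha\beta=\alpha\beta+\varepsilon^2.\qquad∎$$

**Thm 2.** Assume Eqn (1). Lem 2(a) gives the bound $16tk/\ell$.

For the other bound, put $x=\tilde\lambda_{i,0}^{1/2}\le1$ and $z=\tilde\lambda_{i,t}^{1/2}>0$, and suppose $z<x$. We claim that $x^3-z^3\le6\varepsilon$. This is clear if $z\ge x-\varepsilon$.

Otherwise let $\alpha_r=x-r\varepsilon$ for $1\le r\le\lfloor(x-z)/\varepsilon\rfloor$. We have $z^2<\alpha_r(\alpha_r+\varepsilon)\le x^2$. By Lem 2(b), each of the disjoint intervals $(\alpha_r,\alpha_r+\varepsilon)$ contains a singular value of $X$. The intervals $[\alpha_r-\varepsilon,\alpha_r]$ cover $[z,x-\varepsilon]$, so
$$1\ge\operatorname{tr}A\ge\sum_r\alpha_r^2\ge\frac1\varepsilon\int_z^{x-\varepsilon}\sigma^2\,d\sigma=\frac{(x-\varepsilon)^3-z^3}{3\varepsilon}.$$
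Since $x^3-(x-\varepsilon)^3\le3\varepsilon$, the claim follows. By subadditivity of the power $2/3$,
$$x^2-z^2\le(6\varepsilon)^{2/3}\le9(k/\ell)^{1/3}.\qquad∎$$

## D Proof of Lem 3

**One star.** Let $L=\lceil N^{1/4}\rceil$ and $g_r=200/r^2$ for $7\le r\le L$, so that $\sum_rg_r<34$. Let $\Xi$ be the symmetric matrix on $\{0,7,\dots,L\}$ with $\Xi_{rr}=-r$ and $\Xi_{0r}=g_r$, and with all other entries zero.

For $J\subseteq\{7,\dots,L\}$, the principal submatrix on $\{0\}\cup J$ has largest eigenvalue $\theta_J\in[0,34]$. It is the nonnegative root of
$$\theta-\sum_{r\in J}\tau_r(\theta)=0,\qquad\tau_r(\theta)=\frac{g_r^2}{\theta+r}.\tag{6}$$
The eigenvector is proportional to $(1,(g_r/(\theta_J+r))_{r\in J})$. After normalization its squared entries are $\Omega(L^{-6})=\Omega(N^{-3/2})$. Put $\rho=\lambda_{\max}(\Xi)$. Since $\tau_7(1)>1$, we have $\rho>1$.

Fix $\vartheta\in[0,\rho]$ and write $\tau_r=\tau_r(\vartheta)$, so that $\vartheta\le\sum_r\tau_r$. Since $\tau_r/\tau_{r+1}\le(8/7)^5<2$, downward induction gives $\tau_r\le\tau_L+\sum_{r'>r}\tau_{r'}$.

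Build $J$ by scanning $r=7,\dots,L$ and including $r$ whenever the sum stays at most $\vartheta$. By induction, the remainder after step $r$ is at most $\tau_L+\sum_{r'>r}\tau_{r'}$. So the final remainder lies in $[0,\tau_L]$. The left side of Eqn (6) has derivative at least 1, and hence $|\theta_J-\vartheta|\le\tau_L=O(N^{-5/4})$.

**Stars with shared leaves.** Take a center with diagonal entry $i$ for each integer $\lfloor N/3\rfloor\le i\le N$. Take a leaf with diagonal entry $i'$ for each integer $\lfloor N/3\rfloor-L\le i'\le N$. Join center $i$ to leaf $i-r$ by the entry $g_r$. The off-diagonal row sums are below 34, so this matrix has largest eigenvalue below $N+34$.

Let $H$ be its direct sum with the matrices $\Xi+iI$ for $N<i\le N+34$. Then (a) holds, the order is at most $2N$ for large $N$, and $\Lambda=N+34+\rho$ comes from the last summand. The matrix $\Xi+iI$ is a principal submatrix of $H$ for every integer $\lfloor N/3\rfloor\le i\le N+34$. The intervals $[i,i+\rho]$ cover $[N/2,\Lambda]$, which gives (b). ∎

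## E Proof of Thm 3

We first let $k=1$ and $N=\lceil(10\ell)^{1/3}\rceil$. We construct finitely many points $y$ of norm $O(1)$, with weights $\omega_y$ of total $O(1)$. Write
$$A=\sum\omega_yyy^\top,\qquad M(u)=\sum\omega_y\langle u,y\rangle^2yy^\top,\qquad\mathcal R(u)=u^\top Au.$$
A point drawn by the leverage scores of the direction $u$ has second moment $M(u)/\mathcal R(u)$.

The idea is that each state $u_a$ owes a little of its variance to *booster* coordinates, which its own sample fails to retain. A tiny *flag* component of $u_a$ brings the slightly worse state $u_{a+1}$ into the compressed subspace, boosters included. ONM then prefers $u_{a+1}$.

### E.1 The states

The feature space is an orthogonal sum of five blocks. Each of $E_0,E_1,E_2$ has $p$ core coordinates, $p$ booster coordinates and $N^2$ flag coordinates, for a total of $D=2p+N^2$. The blocks $E_3$ and $E_4$ have dimensions $D$ and $\ell-D$. On each of $E_0,E_1,E_2$ let
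$$G=\begin{pmatrix}H&I&0\\I&0&0\\0&0&0\end{pmatrix}.$$
Its off-diagonal part has norm $O(1)$.

For $0\le a\le N^2$, apply Lem 3 with $\vartheta=\Lambda-a/(2N)$. This gives a set $T_a$, an eigenvalue $\nu_a=\Lambda-a/(2N)+O(N^{-5/4})$, and a unit eigenvector $x_a$ supported on $T_a$. Let $\psi_a>0$ solve $\psi_a=\nu_a+1/\psi_a$.

Let $\bar u_a\in E_{a\bmod3}$ be the normalization of $(x_a,x_a/\psi_a,0)$. Then $\bar u_a^\top G\bar u_a=\psi_a$, and $\bar u_0$ is a leading eigenvector of $G$. Give each $a$ its own flag coordinate $z_a\in E_{a\bmod3}$, and put
$$u_a=\sqrt{1-\eta^2}\,\bar u_a+\eta z_a,\qquad\eta=N^{-3}.$$

Let $Q$ be the plane rotation taking $\bar u_0$ to $u_0$. Put $G_0=Q(G+\eta\bar u_0\bar u_0^\top)Q^\top$ and $G_1=G_2=G$. Then $\|G_0-G\|_2=O(N^{-2})$, and $u_0$ spans the leading eigenspace of $G_0\oplus G_1\oplus G_2$.

### E.2 The data

For $v,w$ in different blocks, the *pair* $(v,w;\omega)$ consists of the four points $\pm v\pm w$, each of weight $\omega/4$. It contributes $\omega(vv^\top+ww^\top)$ to $A$. If $u$ lies in one block, it contributes
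$$\omega\big(\langle u,v\rangle^2+\langle u,w\rangle^2\big)(vv^\top+ww^\top)\tag{7}$$
to $M(u)$. Put $\kappa=N^{-4}$ and $\zeta=N^{-9}$. We use four families of points.

1. **Core pairs.** Take $(e,e';N^{-2}H_{ee}/(\ell-D))$ for every core coordinate $e$ and every coordinate $e'$ of $E_4$. They contribute $N^{-2}H_{ee}$ to $A_{ee}$ and $O(N^{-3})I$ on $E_4$.

2. **Bridges.** Take $(t_ee,\,t_{e'}e';\,\kappa t_e^{-2}t_{e'}^{-2})$ for every two coordinates $e,e'$ in different blocks among $E_0,\dots,E_3$. Here $t_e=N^{-1/2}$ for boosters and $t_e=1$ otherwise. Since $\sum_et_e^{-2}=O(N^2)$, they contribute a diagonal matrix of norm $O(N^{-2})$ to $A$.

3. **Wires.** For $a<N^2$, take $(z_a,u_{a+1};2\zeta)$, and take $(z_a,e';\zeta)$ for every coordinate $e'$ of $E_3$. Their total weight is $O(N^{-5})$.

4. **Background.** For $i=0,1,2$, let $\Delta_i$ be $N^{-2}(G_i+\beta I)$ minus the contribution of families 1–3 to $A$ on $E_i$. The core pairs cancel the diagonal of $G$. So for a large absolute constant $\beta$ we have $0\preceq\Delta_i\preceq2\beta N^{-2}I$. Add the points $(\Delta_i/(48\beta^2))^{1/2}\xi\in E_i$ for $\xi\in\{\pm1\}^D$, each of weight $48\beta^22^{-D}$. They contribute $\Delta_i$ to $A$.

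All norms and the total weight are $O(1)$. The matrix $A$ is block diagonal. It equals $N^{-2}(G_i+\beta I)$ on $E_i$ for $i\le2$, and has norm $O(N^{-2})$ on $E_3\oplus E_4$. In particular, $u_0$ spans its leading eigenspace, and
$$\mathcal R(u_a)=N^{-2}\big(\psi_a+\beta+O(N^{-2})\big).\tag{8}$$
Since $\psi_0-\psi_a=(1+O(N^{-2}))(\nu_0-\nu_a)$, we get, uniformly in $1\le a\le N^2$,
$$\mathcal R(u_0)-\mathcal R(u_a)=(1+o(1))\,\frac a{2N^3}.\tag{9}$$

### E.3 One round

**Claim.** *Let $a<N^2$. On the unit sphere of every leading $\ell$-dimensional eigenspace of $M(u_a)$, the only maximizers of $\mathcal R$ are $\pm u_{a+1}$.*

By Eqn (7), $M(u_a)$ is block diagonal. The bridges contribute exactly $\kappa I$ on each of $E_0,\dots,E_3$ other than the current block $E_{a\bmod3}$. Put $\kappa'=\kappa+\zeta\eta^2$. The five blocks of $M(u_a)$ are as follows.

- On $E_{(a+1)\bmod3}$ it is $\kappa I+2\zeta\eta^2u_{a+1}u_{a+1}^\top$.
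- On $E_{(a-1)\bmod3}$ it is $\kappa I$ plus a nonnegative diagonal matrix supported on the flags.
- On $E_3$ it is $\kappa'I$.
- On $E_4$ it is a multiple of $I$. The multiple is at least $(1-o(1))/(4N\ell)>2\kappa$, since $\ell\le N^3/10$.
- On the current block it is $\Gamma+\Theta$. Here $\Gamma$ is diagonal and supported on the core coordinates in $T_a$, with entries $\Omega(N^{-5/2})$ there, and $0\preceq\Theta\preceq(\kappa/2)I$.

To verify the last item, write $u_{a,e}=\langle u_a,e\rangle$. The core pairs contribute $N^{-2}H_{ee}u_{a,e}^2=\Omega(N^{-5/2})$ at each $e\in T_a$. The bridges contribute nonnegative diagonal entries $O(\kappa N^2t_e^2u_{a,e}^2)$. We put those on $T_a$ into $\Gamma$. The others are $O(\kappa/N)$, because booster entries of $u_a$ are $O(1/N)$ and its flag entry is $\eta$. The wires contribute $O(N^{-5})$. Finally, uniform signs satisfy $\mathbb E\langle v,\xi\rangle^2\langle w,\xi\rangle^2\le3\|v\|^2\|w\|^2$, so the background contributes a matrix of norm at most
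$$\frac{3(2\beta N^{-2})^2}{48\beta^2}=\frac\kappa4.$$

By Weyl's inequalities, the current block has $|T_a|$ eigenvalues of size $\Omega(N^{-5/2})$, and its other eigenvalues are at most $\kappa/2$. Let $\mathcal F$ be the eigenspace of the large ones.

At most $(\ell-D)+|T_a|+1+N^2\le\ell$ eigenvalues of $M(u_a)$ exceed $\kappa'$. At least $\ell$ of them, those on $E_3\oplus E_4$, are at least $\kappa'$. So every leading $\ell$-dimensional eigenspace contains $u_{a+1}$ and is contained in
$$\mathcal F\oplus\operatorname{span}(u_{a+1})\oplus(\text{flags of }E_{(a-1)\bmod3})\oplus E_3\oplus E_4.$$
The summands lie in different blocks, so it suffices to compare $\mathcal R$ on their unit vectors. On the last three it is $O(N^{-2})$, whereas $\mathcal R(u_{a+1})=\Omega(1/N)$.

Let $w\in\mathcal F$ be a unit vector. Then $w=(\Gamma+\Theta)w'$ with $\|w'\|=O(N^{5/2})$. Its component outside the core coordinates in $T_a$ equals that of $\Theta w'$, which has norm $O(N^{-3/2})$. The off-diagonal part of $G$ has norm $O(1)$ and $\|G\|_2=O(N)$. Hence
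$$N^2\mathcal R(w)-\beta\le\nu_a+O(N^{-3/2}).$$
On the other hand, $\psi_{a+1}\le N+O(1)$, so Eqn (8) gives
$$N^2\mathcal R(u_{a+1})-\beta=\nu_{a+1}+\frac1{\psi_{a+1}}+O(N^{-2})\ge\nu_a+\frac1{2N}-O(N^{-5/4}).$$
This proves the claim for large $N$.

### E.4 General rank

Let $q=\lfloor\ell/k\rfloor$, and use the construction above with width $\ell_1=\ell-(k-1)q\in[\ell/k,2\ell/k]$. Since $\ell\ge k^4$, the resulting $N$ is at least $k$, and it is large when $\ell_0$ is large.

Add $k-1$ further orthogonal blocks of dimension $q$. In each, choose one coordinate $e$. For every other coordinate $e'$ of that block, add the four points $\pm e\pm e'$ with equal weights summing to $2/(N(q-1))$. The added weight is at most 2. We have $\mathcal R(e)=2/N>\mathcal R(u_0)$, while each $e'$ has variance $O(N^{-4})$.

Let $U_a$ be spanned by $u_a$ and the $k-1$ chosen coordinates. A point drawn by the leverage scores of $U_a$ has second moment
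$$M_{a+1}=\frac1k\Big(\frac{M(u_a)}{\mathcal R(u_a)}+\sum_e\frac{M(e)}{\mathcal R(e)}\Big).$$
On the added blocks, all eigenvalues of $kM_{a+1}$ are at least $1/q\ge10N^{-3}$. The threshold in the claim becomes $\kappa'/\mathcal R(u_a)\le(2+o(1))N^{-3}$. So the added blocks take exactly $(k-1)q$ dimensions of every leading $\ell$-dimensional eigenspace, and the claim applies to the remaining $\ell_1$.

Put $M_0=A$. We have shown, for $0\le a\le N^2$:

> (∗) In every leading $\ell$-dimensional eigenspace of $M_a$, the unique rank-$k$ subspace returned by ONM is $U_a$.

### E.5 Finite samples

Rescale the weights to sum to one and the points to lie in the unit ball. This preserves (∗) and multiplies $A$ by a factor bounded below by an absolute constant.

Property (∗) is stable. Suppose $M'\to M_a$ and $A'\to A$. By compactness, leading eigenspaces of $M'$ accumulate only at leading eigenspaces of $M_a$. Hence the subspaces that ONM returns for $A'$ converge to $U_a$. Also, $M_{a+1}$ depends continuously on $U_a$ and on the weights.

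Given any target accuracy, backward induction from $a=N^2$ therefore yields $\delta>0$ with the following property. The outputs of rounds $0,\dots,N^2$ are within that accuracy of $U_0,\dots,U_{N^2}$, provided that:

- each weight is changed by at most $\delta$; and
- each $S_jS_j^\top/s_j$ is within $\delta$ of the second moment of the distribution from which its last batch was drawn.

Choose rational weights that meet the first condition, and realize them by repeating points. This defines $K$. Earlier batches form at most a fraction $1/m$ of $S_j$, and a batch of size $b$ estimates its second moment with mean squared Frobenius error at most $1/b$. So for large $m$, the second condition holds in all these rounds with probability at least $0.9$.

Eqn (9) now gives $\tilde\lambda_{k,0}-\tilde\lambda_{k,t}=\Omega(t/N^3)=\Omega(tk/\ell)$ for $1\le t\le N^2$. Since $N^2\ge(\ell/k)^{2/3}$, the theorem follows. ∎
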